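# Sharp scalarization theorems for well-posedness in set optimization with respect to nonsolid variable domination structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köbis, Le, Tammer and Yao characterized pointwise well-posedness of a set optimization problem by Tykhonov well-posedness of directional scalar problems. Their domination structure is transitive, and its cones have a solid intersection. We remove the transitivity and the closedness assumption on the images and, in complete metrizable spaces, also the solidity. We determine exactly which closed convex cones and which sets of directions admit such a characterization. In a Banach space we then ask when the same scalar problems characterize the stronger well-posedness defined by the Hausdorff excess. Every proper closed convex cone $C$ has an index $p(C)$, equal to $p$ for the positive cone of $L^p(0,1)$. The characterization holds for all problems whose optimal image has covering numbers $O(t^{-s})$ if and only if $s<p(C)$. Below this threshold, growth orders are transferred with the optimal limiting factor $(1-s/p(C))^{-1}$. For uncertain problems in $L^p(0,1)$, $1\le p<\infty$, with $\alpha$-Hölder dependence on $N$ bounded parameters, the exact condition is $N<\alpha p$.

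*Mathematics Subject Classification.* 49K40, 90C29, 46B40, 54C60.

*Key words and phrases.* Set optimization, variable domination structures, well-posedness, scalarization, nonsolid cones.

## 1. Introduction

An optimization problem is well-posed at a solution if points with almost optimal values must be close to that solution. In vector and set optimization this property is commonly studied by reducing it to Tykhonov well-posedness of scalar problems. For a fixed solid cone, such reductions were obtained by Durea [5] for vector problems, and by Gutiérrez, Miglierina, Molho and Novo [8] and Khoshkhabar-amiranloo and Khorram [9] for set problems.

Köbis, Le, Tammer and Yao [10, Theorem 5.6] extended the reduction to a variable domination structure $\mathcal K$, using a Gerstewitz-type functional that depends on a direction $k$. They assume that $\bigcap_y\mathcal K(y)$ has interior points, that $\mathcal K$ satisfies a transitivity condition, and that the sets dominated by the images are closed. The first assumption excludes the natural orders of $L^p(0,1)$ and $\ell^p$ for $p<\infty$, and of $c_0$.

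Earlier work on nonsolid cones changes the functional. The oriented distance, applied to well-posedness of vector problems in [13], is used for optimality conditions in set optimization in [7] and for well-posedness with a fixed, possibly nonsolid cone by Gupta and Srivastava [6]. A different concept of well-posedness, built on families of monotone functions, is studied in [2].

The aim of this paper is to find the exact range of validity of the directional scalarization. We assume only that $0\in\mathcal K(y)$ and $\mathcal K(y)+C\subseteq\mathcal K(y)$ for a proper closed convex cone $C$. There are two natural meanings of "almost optimal": the optimal image may be dominated after one small translation by a vector of $C$, as in [10], or after a small perturbation of each of its elements. We call the resulting notions *well-posedness* and *Hausdorff well-posedness*. For solid cones in normed spaces they coincide, so the theorem of [10] describes both. Without interior points they separate, and we treat each of them.

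- Well-posedness is characterized by the directional scalar problems whenever $C$ is solid or the space is complete and metrizable. The exact conditions on the cone and on the directions are given in Theorem 3.4 and Proposition 3.6.
- In a Banach space, Hausdorff well-posedness is characterized for all optimal images with covering numbers $O(t^{-s})$ if and only if $s<p(C)$ (Theorem 5.4). The corresponding loss in the growth order is determined in Theorem 5.5.

Several tools are classical. Lemma 3.3 is the usual passage from norm convergence to relatively uniform convergence of a subsequence. The upper estimate in Section 5 is the chaining argument of Kolmogorov, Dudley [4] and Pisier [14], and in $L^p$ the condition $N<\alpha p$ is familiar from the Kolmogorov–Chentsov theorem. Order boundedness of all compact sets was studied by Wickstead [17]. The contribution here consists of the well-posedness theorems and their converses. In particular, the converse in Theorem 5.4 holds for each proper closed convex cone, includes the critical value $s=p(C)$, and needs no lattice structure.

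Section 2 fixes the setting, and Section 3 treats well-posedness. Section 4 introduces the index of a cone, which is applied to Hausdorff well-posedness in Section 5. Section 6 deals with uncertain optimization.

## 2. Preliminaries

A convex cone $C$ in a real Hausdorff linear topological space $Y$ is *proper* if $\{0\}\ne C\ne Y$, *solid* if $\operatorname{int}C\neq\emptyset$, and *generating* if $C-C=Y$. We write $y\le z$ if $z-y\in C$. Pointedness is never required. The following assumption is in force throughout.

**Assumption (H):**

- $S$ is a subset of a Hausdorff space $X$, $\bar x\in S$, and $F:S\rightrightarrows Y$ has nonempty values.
- $C\subseteq Y$ is a proper closed convex cone.
- $\mathcal K:Y\rightrightarrows Y$ satisfies $0\in\mathcal K(y)$ and $\mathcal K(y)+C\subseteq\mathcal K(y)$ for all $y\in Y$.

For example, $\mathcal K$ may be an arbitrary family of convex cones containing $C$. As in [10], sets are compared by
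$$A\preceq_l^{\mathcal K}B\iff B\subseteq\bigcup_{a\in A}(a+\mathcal K(a)),$$
and we consider
$$\mathcal K\text{-}\min_{x\in S}F(x).\tag{P}$$
Any data satisfying (H) are called a *problem over $(Y,C)$*. The point $\bar x$ is *strictly minimal* if $F(x)\preceq_l^{\mathcal K}F(\bar x)$ implies $x=\bar x$. Put
$$E(x):=\bigcup_{y\in F(x)}(y+\mathcal K(y)),\qquad D(x):=\{d\in C\mid F(\bar x)+d\subseteq E(x)\}.$$
By (H),
$$E(x)+C\subseteq E(x),\qquad D(x)+C\subseteq D(x),\qquad D(\bar x)=C.\tag{2.1}$$
For $k\in C\setminus\{0\}$, the scalar problem of [10] is
$$\min_{x\in S}\varphi_k(x),\qquad \varphi_k(x):=\inf\{t\ge0\mid F(x)\preceq_l^{\mathcal K}F(\bar x)+tk\},\tag{$P_k$}$$
where $\inf\emptyset=+\infty$. From (2.1) we get $\varphi_k(\bar x)=0$ and, for $t\ge0$,
$$t>\varphi_k(x)\ \Rightarrow\ tk\in D(x);\qquad d\in D(x),\ d\le tk\ \Rightarrow\ \varphi_k(x)\le t.\tag{2.2}$$

**Definition 2.1.** Let $v:S\to[0,+\infty]$ satisfy $v(\bar x)=0$.

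(i) The minimization of $v$ is *Tykhonov well-posed* if $v(x_n)\to0$ implies $x_n\to\bar x$.

(ii) If $(X,\rho)$ is a metric space, $v$ has *growth of order* $\gamma>0$ if there are $c,\eta>0$ such that $\rho(x,\bar x)^\gamma\le c\,v(x)$ whenever $v(x)<\eta$.

Applied to constant sequences, (i) shows that $\bar x$ is the unique minimizer. Thus (i) is the usual notion.

## 3. Pointwise well-posedness without interior points

**Definition 3.1.** A sequence $\{x_n\}\subseteq S$ is *minimizing* at $\bar x$ if there are $d_n\in D(x_n)$ with $d_n\to0$. Problem (P) is *well-posed* at $\bar x$ if every such sequence converges to $\bar x$.

For $C=\bigcap_y\mathcal K(y)$ this is [10, Definition 5.3(c),(d)]. Indeed, the requirement $d_n\ne0$ made there is immaterial, because a vanishing $d_n$ can be replaced by $k/n$ with $k\in C\setminus\{0\}$. Strict minimality of $\bar x$ follows by considering constant sequences.

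The next two properties take over the role of an interior point.

**Definition 3.2.** (i) The cone $C$ has *property (R)* if every sequence $d_n\to0$ in $C$ has a subsequence with $d_{n_j}\le t_jk$, for some $k\in C\setminus\{0\}$ and some positive $t_j\to0$.

(ii) A set $T\subseteq C\setminus\{0\}$ is *cofinal* if for every $d\in C$ there are $k\in T$ and $\lambda>0$ with $d\le\lambda k$.

**Lemma 3.3.** *If $C$ is solid, or if $Y$ is complete and metrizable, then $C$ has property (R).*

*Proof.* Let $d_n\to0$ in $C$. If $k\in\operatorname{int}C$, choose increasing $n_j$ with $k-jd_{n_j}\in C$.

In the second case, take a complete invariant metric and choose increasing $n_j$ such that $jd_{n_j}$ is within $2^{-j}$ of $0$. The series $k':=\sum_j jd_{n_j}$ converges. Since $C$ is closed, $k'\in C$ and $jd_{n_j}\le k'$ for all $j$. Take $k=k'$ if $k'\neq0$, and any $k\in C\setminus\{0\}$ otherwise. □

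**Theorem 3.4.** *Let (H) hold and let $C$ have property (R). Then the following statements are equivalent:*

(a) *(P) is well-posed at $\bar x$.*

(b) *$(P_k)$ is Tykhonov well-posed for every $k\in C\setminus\{0\}$.*

(c) *There is a cofinal set $T$ such that $(P_k)$ is Tykhonov well-posed for every $k\in T$.*

*Proof.* [(a)⇒(b)]: Let $\varphi_k(x_n)\to0$. By (2.2), $(\varphi_k(x_n)+1/n)k\in D(x_n)$ for large $n$. Hence a tail of $\{x_n\}$ is minimizing, and $x_n\to\bar x$.

[(b)⇒(c)]: Take $T=C\setminus\{0\}$.

[(c)⇒(a)]: If (a) fails, there are points $x_n$ outside a fixed neighborhood of $\bar x$ and $d_n\in D(x_n)$ with $d_n\to0$. By (R), $d_{n_j}\le t_jk'$ with $k'\in C$ and $t_j\to0$. Choose $k\in T$ and $\lambda>0$ with $k'\le\lambda k$. Then (2.2) gives $\varphi_k(x_{n_j})\le\lambda t_j\to0$. By (c), $x_{n_j}\to\bar x$, a contradiction. □

**Remark 3.5.** If $k\in\operatorname{int}C$, then $\{k\}$ is cofinal. Hence Theorem 3.4 contains [10, Theorem 5.6], without the condition $\mathcal K(y+d)\subseteq\mathcal K(y)$ for $d\in\mathcal K(y)$ and without closedness of $E(x)$. For single-valued $F$ on a metric space and $\mathcal K\equiv C$, statement (b) is well-posedness in the sense of Dentcheva and Helbig [3].

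Neither condition in Definition 3.2 can be weakened.

**Proposition 3.6.** *Let $\emptyset\neq T\subseteq C\setminus\{0\}$. Suppose that Tykhonov well-posedness of all $(P_k)$, $k\in T$, implies well-posedness of (P) whenever $\mathcal K\equiv C$, $F$ is single-valued and $\bar x$ is strictly minimal. Then $C$ has property (R) and $T$ is cofinal.*

*Proof.* Let $d_n\to0$ in $C$. We show that $d_{n_j}\le t_jk$ for a subsequence, some $k\in T$ and positive $t_j\to0$. This gives (R), and the choice $d_n=d/n$ gives cofinality.

The claim is clear if infinitely many $d_n$ lie in $-C$. After deleting finitely many terms, we may therefore assume that none does. Let $S=\{0,1,2,\dots\}\subset\mathbb R$, $\bar x=0$, $F(0)=\{0\}$ and $F(n)=\{d_n\}$. Then $0$ is strictly minimal. The sequence $x_n=n$ is minimizing, so (P) is not well-posed.

Hence there are $k\in T$ and positive integers $n_j$ with $\varphi_k(n_j)\to0$. Since $C$ is closed and $d_n\notin-C$, we have $\varphi_k(n)>0$ for all $n\ge1$. Thus $n_j\to\infty$, and we may take the $n_j$ increasing. Finally, $d_{n_j}\le(\varphi_k(n_j)+1/j)k$ by (2.2). □

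**Remark 3.7.** (i) Completeness cannot be omitted in Lemma 3.3. In the finitely supported sequences with the $\ell^2$-norm and the usual order, the vectors $e_n/n$ violate (R).

(ii) If $C$ is generating and nonsolid in a Banach space, no countable set of directions suffices. Indeed, if $\{k_n\}$ were cofinal, then $k=\sum_n2^{-n}k_n/\|k_n\|$ would satisfy $Y=\bigcup_{m\ge1}(mk-C)$. Baire's theorem would then make $C$ solid.

## 4. The index of an ordering cone

From now on, $Y$ is a Banach space. For $\emptyset\neq A\subseteq Y$ and $n\geq1$ put
$$\mu(A):=\inf\{\|d\|\mid d\in C,\ a\le d\text{ for all }a\in A\},$$
$$u(n):=\sup\{\mu(\{y_1,\dots,y_n\})\mid \|y_1\|,\dots,\|y_n\|\le1\}.$$
The function $u$ is nondecreasing. If $C$ is not generating, then $u\equiv+\infty$. If $C$ is generating, the Krein–Šmulian theorem (see [1]) provides $c>0$ such that every $y$ equals $y'-y''$ with $y',y''\in C$ and $\|y'\|,\|y''\|\le c\|y\|$. Adding majorants then gives $u(n)\le nu(1)<\infty$.

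**Definition 4.1.** The *index* $p(C)$ is $0$ if $C$ is not generating. Otherwise it is defined by
$$\frac1{p(C)}:=\inf_{n\ge2}\frac{\log u(n)}{\log n},$$
with the convention $1/\infty=0$.

**Lemma 4.2.** *Let $C$ be generating and $p=p(C)$. Then $1\le p\le\infty$ and $u(n)\ge n^{1/p}$ for all $n$. For each $q\in(0,p)$ there is $c_q$ with $u(n)\le c_qn^{1/q}$ for all $n$.*

*Proof.* Split $mn$ vectors of the unit ball into $m$ groups of $n$. Majorize each group by a vector of $C$ of norm at most $u(n)+\varepsilon$, and then majorize these $m$ vectors. Letting $\varepsilon\to0$ gives $u(mn)\le u(m)u(n)$.

If $u(1)=0$, closedness of $C$ would give $C=Y$. Hence $u(1)\le u(1)^2$ implies $u(1)\ge1$. Together with $u(n)\le nu(1)$, this gives $0\le1/p\le1$. The lower bound now follows from the definition.

For $q<p$, choose $m\ge2$ with $u(m)\le m^{1/q}$. If $j\geq1$ and $m^{j-1}\le n\le m^j$, then $u(n)\le m^{j/q}\le(mn)^{1/q}$. □

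**Example 4.3.** (i) For the positive cone of $L^p(0,1)$ or $\ell^p$, $1\le p<\infty$, we have $\|\sup_i|y_i|\|^p\le\sum_i\|y_i\|^p$, with equality for disjoint vectors. Hence $u(n)=n^{1/p}$ and $p(C)=p$.

(ii) For solid cones and for the positive cone of $c_0$, the function $u$ is bounded and $p(C)=\infty$.

(iii) Let $C$ be the positive cone of an infinite-dimensional Banach lattice. Let $p_0$ be the supremum of those $q\geq1$ for which an upper $q$-estimate holds, that is, $\|\sum y_i\|\le M(\sum\|y_i\|^q)^{1/q}$ for some $M$ and all finite disjoint families. Such an estimate implies an estimate of the same form for $\|\sup_i|y_i|\|$ and arbitrary finite families [12, Section 1.f]. Thus $p(C)\ge p_0$.

By Krivine's theorem for lattices [11, 16], for every $n$ there are disjoint $e_1,\dots,e_n\in C$ with
$$\|a\|_{p_0}\le\Big\|\sum_i a_ie_i\Big\|\le2\|a\|_{p_0}\qquad(a\in\mathbb R^n).\tag{4.1}$$
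Hence $p(C)=p_0$. This fact is used only in the last case of Theorem 6.1(b).

The next lemma is the key to the critical case. It majorizes one extremal family at many different scales and adds the majorants. Let $\mathcal D_l$, $l\geq0$, be the partition of $[0,1]^N$ into $2^{Nl}$ dyadic cubes, with boundaries assigned so that the partitions are nested.

**Lemma 4.4.** *Let $C$ be generating, $p=p(C)<\infty$, $N\geq1$ and $\beta=N/p$. There is $M>0$ such that, for infinitely many $L$, there are vectors $v_I\in C$ with $\|v_I\|\le M2^{-\beta l}$ for $I\in\mathcal D_l$, $1\le l\le L$, for which*
$$\sigma_L(\xi):=\sum_{l=1}^L\sum_{I\in\mathcal D_l}\mathbf 1_I(\xi)v_I\quad\text{satisfies}\quad\mu\big(\sigma_L([0,1]^N)\big)\ge L/2.$$

*Proof.* Put $a_l:=2^{-\beta l}u(2^{Nl})$. By Lemma 4.2, $a_l\ge1$. There are a constant $\Lambda$ and infinitely many $L$ such that
$$a_l\le\Lambda a_L\qquad(0\le l\le L).$$
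Indeed, if $\{a_l\}$ is bounded, take $\Lambda=\sup_l a_l$. Otherwise take $\Lambda=1$ and the indices at which the sequence attains a new maximum.

Fix such an $L$. Choose vectors $y_Q$, $Q\in\mathcal D_L$, with
$$\|y_Q\|\le1/u(2^{NL}),\qquad\mu(\{y_Q\mid Q\in\mathcal D_L\})\ge1/2.$$
A cube $I\in\mathcal D_l$ contains $2^{N(L-l)}$ cubes $Q$. Hence there is $v_I\in C$ with $y_Q\le v_I$ for all $Q\subseteq I$ and
$$\|v_I\|\le\frac{2u(2^{N(L-l)})}{u(2^{NL})}=2\cdot2^{-\beta l}\,\frac{a_{L-l}}{a_L}\le2\Lambda\,2^{-\beta l}.$$
For $\xi\in Q$ we have $\sigma_L(\xi)\ge Ly_Q$. If $d\in C$ majorizes the range of $\sigma_L$, then $d/L$ majorizes every $y_Q$, and so $\|d\|\ge L/2$. □

## 5. Hausdorff well-posedness via scalarization

Define
$$h(x):=\sup_{b\in F(\bar x)}\operatorname{dist}(b,E(x)),\qquad\psi(x):=\inf\{\|d\|\mid d\in D(x)\}.$$
Problem (P) is well-posed at $\bar x$ exactly when $\psi(x_n)\to0$ implies $x_n\to\bar x$. Moreover,
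$$h\le\psi\le\|k\|\varphi_k\qquad(k\in C\setminus\{0\}).\tag{5.1}$$

**Definition 5.1.** (P) is *Hausdorff well-posed* at $\bar x$ if $h(x_n)\to0$ implies $x_n\to\bar x$.

For $\mathcal K\equiv C$, the function $h$ is the positive part of a sup-inf oriented distance; compare [6, 7, 13]. By (5.1), Hausdorff well-posedness implies well-posedness. If $C$ contains the ball with center $k$ and radius $\eta$, then $\varphi_k\le h/\eta$, and the two notions agree.

We first show that estimates with direction-dependent constants are automatically uniform.

**Proposition 5.2.** *Let $(X,\rho)$ be a metric space. Then $\psi$ has growth of order $\gamma$ if and only if every $\varphi_k$, $k\in C\setminus\{0\}$, has growth of order $\gamma$.*

*Proof.* Necessity follows from (5.1). If $\psi$ does not have growth of order $\gamma$, there are $x_n\neq\bar x$ with
$$\psi(x_n)<\tau_n:=4^{-n}\min\{1,\rho(x_n,\bar x)^\gamma\}.$$
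Choose $d_n\in D(x_n)$ with $\|d_n\|<\tau_n$, and $k\in C\setminus\{0\}$ with $k\ge\sum_n2^{-n}d_n/\tau_n$. Then $d_n\le2^n\tau_nk$, so
$$\varphi_k(x_n)\le2^{-n}\min\{1,\rho(x_n,\bar x)^\gamma\}.$$
Thus $\varphi_k$ does not have growth of order $\gamma$. □

A *$t$-net* of $B\subseteq Y$ is a subset of $B$ such that the closed balls of radius $t$ around its points cover $B$. Let $\mathcal N(B,t)$ be the least cardinality of a $t$-net. For $0\le s<\infty$, let $\mathcal E_s$ be the family of nonempty sets $B$ with
$$\sup_{0<t\le1}t^s\mathcal N(B,t)<\infty.$$
In particular, $\mathcal E_0$ consists of the nonempty finite sets.

**Lemma 5.3.** *Let $C$ be generating, $B=F(\bar x)$ and $x\in S$.*

(i) *If $B_0\subseteq B$ has $m$ elements, $d\in C$ and $B+d\subseteq B_0+C$, then $\psi(x)\le\|d\|+u(m)h(x)$.*

(ii) *If $B$ is totally bounded and $\delta>h(x)$, then*
$$\psi(x)\le4\int_0^\delta u(\mathcal N(B,t))\,dt.$$

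*Proof.* (i) Let $\delta>h(x)$ and $\varepsilon>0$. For each $b\in B_0$ choose $z_b\in E(x)$ with $\|z_b-b\|<\delta$. There is $d'\in C$ majorizing all $z_b-b$ with $\|d'\|\le u(m)\delta+\varepsilon$. By (2.1), $B_0+d'+C\subseteq E(x)$, so $d+d'\in D(x)$. Let $\varepsilon\downarrow0$ and $\delta\downarrow h(x)$.

(ii) Denote the integral by $J$; we may assume $J<\infty$. Put $\delta_j=2^{-j}\delta$, and let $B_j$ be a $\delta_j$-net of $B$ with $n_j=\mathcal N(B,\delta_j)$ elements. By monotonicity,
$$\sum_{j\ge0}2\delta_ju(n_j)=4\sum_{j\ge0}(\delta_j-\delta_{j+1})u(n_j)\le4J.$$
For $j\ge1$ and $b\in B_j$, choose $\pi_j(b)\in B_{j-1}$ with $\|\pi_j(b)-b\|\le2\delta_j$. Majorizing these $n_j$ differences gives $d_j\in C$ with
$$B_j+d_j\subseteq B_{j-1}+C,\qquad\|d_j\|\le2\delta_ju(n_j)+2^{-j}\varepsilon.$$
The sum $d=\sum_{j\ge1}d_j$ belongs to $C$ and satisfies $B_j+d\subseteq B_0+C$ for every $j$. The set $B_0+C$ is closed because $B_0$ is finite, and $\bigcup_jB_j$ is dense in $B$. Hence $B+d\subseteq B_0+C$. Part (i) gives $\psi(x)\le4J+\varepsilon$, where $\varepsilon>0$ is arbitrary. □

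Let $F(\bar x)\in\mathcal E_s$ and $s<q<p(C)$. Lemmas 4.2 and 5.3 yield a constant $c$ such that
$$\psi(x)\le c\,h(x)^{1-s/q}\qquad\text{whenever }h(x)<1.\tag{5.2}$$
If $u(n)=O(n^{1/p(C)})$, this also holds for $q=p(C)$.

The following theorem is the main result of the paper.

**Theorem 5.4.** *Let $C$ be a proper closed convex cone in a Banach space $Y$, and let $0\le s<\infty$. Consider the assertion*

$(*)$ *(P) is Hausdorff well-posed at $\bar x$ if and only if $(P_k)$ is Tykhonov well-posed for every $k\in C\setminus\{0\}$.*

*Then the following statements are equivalent:*

(a) *$s<p(C)$.*

(b) *$(*)$ holds for every problem over $(Y,C)$ with $F(\bar x)\in\mathcal E_s$.*

(c) *$(*)$ holds for every problem with $\mathcal K\equiv C$ whose images are compact and belong to $\mathcal E_s$.*

*Furthermore, $(*)$ holds for every problem over $(Y,C)$ with compact $F(\bar x)$ if and only if $\sup_nu(n)<\infty$.*

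*Proof.* By Lemma 3.3, Theorem 3.4 and (5.1), assertion $(*)$ amounts to saying that well-posedness implies Hausdorff well-posedness.

[(a)⇒(b)]: By (5.2), $h(x_n)\to0$ implies $\psi(x_n)\to0$.

[(b)⇒(c)]: This is a special case.

[(c)⇒(a)]: Let $s\ge p:=p(C)$. We construct a counterexample with $S=\{0,1,2,\dots\}$, $\bar x=0$ and $\mathcal K\equiv C$. It suffices to arrange that
$$D(n)=\emptyset\ \text{ for } n\ge1,\qquad h(n)\to0.\tag{5.3}$$
Indeed, the first property gives well-posedness, and the second excludes Hausdorff well-posedness.

If $C$ is not generating, take $y\notin C-C$, $F(0)=\{0\}$ and $F(n)=\{y/n\}$. Then (5.3) holds.

Now let $C$ be generating. For $\mathcal K\equiv C$ we have
$$\mu(-F(\bar x))=\infty,\quad\mu(-F(x))<\infty\quad\Longrightarrow\quad D(x)=\emptyset.\tag{5.4}$$
Indeed, if $d\in D(x)$ and $d'\in C$ majorizes $-F(x)$, then $d+d'$ majorizes $-F(\bar x)$. It is therefore enough to find a compact $B\in\mathcal E_s$ with $\mu(-B)=\infty$. We then put $F(0)=B$ and take for $F(n)$ a finite $1/n$-net of $B$.

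Apply Lemma 4.4 with $N=1$. Choose admissible integers $L_j\ge4^j$, and put
$$\sigma:=\sum_{j\ge1}2^{-j}\sigma_{L_j},\qquad B:=-\operatorname{cl}\sigma([0,1]),\qquad M':=M\sum_{l\ge1}2^{-l/p}.$$
The series for $\sigma$ converges uniformly, since $\|\sigma_{L_j}(\xi)\|\le M'$. If $\xi,\xi'$ lie in the same member of $\mathcal D_l$, all terms of levels at most $l$ agree. Hence
$$\|\sigma(\xi)-\sigma(\xi')\|\le2M'2^{-l/p}.$$
Thus $\mathcal N(B,2M'2^{-l/p})\le2^l$ for all $l\geq0$. Consequently $B$ is compact and $B\in\mathcal E_p\subseteq\mathcal E_s$.

All summands take values in $C$, so $\sigma\ge2^{-j}\sigma_{L_j}$ pointwise. This gives $\mu(-B)\ge2^{-j}L_j/2\ge2^{j-1}$ for every $j$, as required.

It remains to prove the last statement. If $u$ is bounded, Lemma 5.3(ii) gives $\psi\le4(\sup_n u(n))h$. The nongenerating case was settled above. If $C$ is generating and $u$ is unbounded, choose finite sets $G_j$ in the ball of radius $1/j$ about $0$ with $\mu(G_j)\ge j$. Then $B=\{0\}\cup\bigcup_j(-G_j)$ is compact and $\mu(-B)=\infty$, so the same construction applies. □

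Below the threshold, the index also determines how much of a growth estimate is retained.

**Theorem 5.5.** *Let $C$ be a proper closed convex cone in a Banach space $Y$. Let $0\le s<p=p(C)$ and $\gamma>0$, and put $\gamma^*:=\gamma/(1-s/p)$.*

(a) *Consider a problem over $(Y,C)$ with $X$ metric and $F(\bar x)\in\mathcal E_s$. If every $\varphi_k$ has growth of order $\gamma$, then $h$ has growth of every order $\gamma'>\gamma^*$. If in addition $u(n)=O(n^{1/p})$, then $h$ has growth of order $\gamma^*$.*

(b) *If $s>0$, there is a problem with $S\subset\mathbb R$, $\mathcal K\equiv C$ and compact images in $\mathcal E_s$ such that every $\varphi_k$ has growth of order $\gamma$, but $h$ has growth of no order $\gamma'<\gamma^*$.*

*Proof.* (a) By Proposition 5.2, $\psi$ has growth of order $\gamma$. Choose $q\in(s,p)$ with $\gamma'(1-s/q)\ge\gamma$. For small $h(x)$, (5.2) gives
$$\rho(x,\bar x)^{\gamma'}\le c'h(x)^{(1-s/q)\gamma'/\gamma}\le c'h(x).$$
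Under the additional assumption, take $q=p$ and $\gamma'=\gamma^*$.

(b) Start with $m_0=\delta_0=1$. Choose positive integers $n_j$ successively, and put
$$m_j:=m_{j-1}(n_j+1),\qquad\delta_j:=m_j^{-1/s},\qquad\theta_j:=\delta_j^{\,1-(1-1/j)s/p}.$$
Since $\theta_j\le\delta_j^{1-s/p}$, we can take $n_j$ so large that $\delta_j\le\delta_{j-1}/2$, $n_j\ge m_j^{1-1/j}$, and $\{\theta_j\}$ is strictly decreasing.

By Lemma 4.2, there is a set $G_j\ni0$ of at most $n_j+1$ vectors of norm at most $\delta_j$ with
$$\mu(G_j)\ge\tfrac12\delta_jn_j^{1/p}\ge\tfrac12\theta_j.$$
Define
$$B:=\Big\{-\sum_{j\ge1}g_j\ \Big|\ g_j\in G_j\Big\},\qquad A_0:=\{0\},\qquad A_j:=-(G_1+\dots+G_j).$$
The set $B$ is a continuous image of a product of finite sets, so it is compact. The set $A_j$ is a $2\delta_{j+1}$-net of $B$ with at most $m_j$ elements. For $2\delta_{j+1}\le t<2\delta_j$ we obtain $\mathcal N(B,t)\le\delta_j^{-s}\le(2/t)^s$. Hence $B\in\mathcal E_s$.

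Put $x_j=\theta_j^{1/\gamma}$, $S=\{0\}\cup\{x_j\mid j\ge1\}$, $\bar x=0$, $F(0)=B$ and $F(x_j)=A_{j-1}$. Then $h(x_j)\le2\delta_j$.

To estimate $\psi(x_j)$, we use Rådström's cancellation argument [15]. Let $d\in D(x_j)$ and $g\in G_j$. Since $A_{j-1}-g\subseteq B$, we have $A_{j-1}+(d-g)\subseteq A_{j-1}+C$. Iterating,
$$A_{j-1}+m(d-g)\subseteq A_{j-1}+C\qquad(m\ge1).$$
Dividing by $m$ and letting $m\to\infty$ gives $d-g\in C$. Therefore $\psi(x_j)\ge\mu(G_j)\ge x_j^\gamma/2$. By (5.1), every $\varphi_k$ has growth of order $\gamma$.

If $h$ has growth of order $\gamma'$, then $\theta_j^{\gamma'/\gamma}\le2c\,\delta_j$ for large $j$. Taking logarithms, dividing by $\log\delta_j$ and letting $j\to\infty$ gives $\gamma'(1-s/p)\ge\gamma$. □

**Remark 5.6.** For $s=0$, Theorem 5.4 says that $(*)$ holds for all problems with a finite optimal image exactly when $C$ is generating. The counterexample is single-valued, so the same criterion applies to vector optimization. For generating cones, the obstruction thus comes entirely from the size of the optimal image.

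## 6. Application to Uncertain Optimization

Let $\emptyset\ne\mathcal U\subset\mathbb R^N$ be a bounded uncertainty set and $f:S\times\mathcal U\to Y$. Following [10, Section 6], the optimistic counterpart of the uncertain problem is (P) with
$$F(x)=f_{\mathcal U}(x):=\{f(x,\xi)\mid\xi\in\mathcal U\}.$$
We write $|\cdot|$ for the maximum norm on $\mathbb R^N$. In the counterexamples we take $S=[0,\infty)$ and $\bar x=0$, and we use
$$r(x):=\frac{x}{4(1+x^2)}.$$
This function is Lipschitz, vanishes only at $0$, is at most $1/8$, and tends to $0$ as $x\to\infty$.

**Theorem 6.1.** *Let $C$ be a proper closed convex cone in a Banach space $Y$. Let $p=p(C)$, $N\geq1$ and $0<\alpha\le1$.*

(a) *If $N<\alpha p$, (H) holds and $f(\bar x,\cdot)$ is $\alpha$-Hölder, then the optimistic counterpart satisfies $(*)$.*

(b) *Let $N\ge\alpha p$. If $\alpha=1$ and $N=p$, assume in addition that $N\ge2$ and that $C$ is the positive cone of a Banach lattice $Y$. Then $(*)$ fails for $\mathcal K\equiv C$, $\mathcal U=[0,1]^N$ and some $f$ satisfying*
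$$\|f(x,\xi)-f(x',\xi')\|\le c\,(|x-x'|+|\xi-\xi'|^\alpha).$$

*Proof.* (a) The set $\mathcal U$ has $t$-nets with $O(t^{-N})$ points. Hence $f_{\mathcal U}(\bar x)\in\mathcal E_{N/\alpha}$, and Theorem 5.4 applies.

(b) If $C$ is not generating, take $f(x,\xi)=r(x)y$ with $y\notin C-C$. Then $D(x)=\emptyset$ for $x>0$, while $h(x)\to0$ as $x\to\infty$.

Let $C$ be generating, and write $\|g\|_\alpha$ for the sum of the supremum norm and the $\alpha$-Hölder constant of $g$. It suffices to find maps $g_j:\mathcal U\to C$, each with range in a finite-dimensional subspace, such that
$$\|g_j\|_\alpha\le1,\qquad\mu(g_j(\mathcal U))\ge4^j.\tag{6.1}$$
Indeed, put
$$f(x,\xi):=-\sum_{j\ge1}2^{-j}\max\{0,1-jr(x)\}\,g_j(\xi).$$
This map has the required regularity, and $\mu(-f_{\mathcal U}(0))\ge2^j$ for all $j$. For $x>0$ the sum is finite, so $-f_{\mathcal U}(x)$ lies in the convex hull of a finite set and has a majorant in $C$. By (5.4), $D(x)=\emptyset$. On the other hand, $h(x)\le2r(x)\to0$ as $x\to\infty$. Thus $(*)$ fails.

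*Case 1: $\alpha<1$ or $N>p$.* With $\beta=N/p$ and the vectors $v_I$ of Lemma 4.4, define
$$g(\xi):=\sum_{l=1}^L\sum_{I\in\mathcal D_l}\max\{0,1-2^l\operatorname{dist}(\xi,I)\}\,v_I.$$
Then $g\ge\sigma_L$ pointwise, so $\mu(g(\mathcal U))\ge L/2$. At each point and each level, at most $3^N$ coefficients are nonzero. Hence $g$ is bounded independently of $L$, and for $t=|\xi-\xi'|\le1$,
$$\|g(\xi)-g(\xi')\|\le2\cdot3^NM\sum_{l\ge1}2^{-\beta l}\min\{1,2^lt\}.$$
If $\alpha<1$, use $\beta\ge\alpha$ and split the sum at $2^lt=1$ to see that it is $O(t^\alpha)$. If $\alpha=1$, then $\beta>1$ and the sum is $O(t)$. Thus $\|g\|_\alpha$ is bounded independently of $L$, and rescaling gives (6.1).

*Case 2: $\alpha=1$ and $N=p\ge2$.* The space $W^{1,N}(\mathbb R^N)$ does not embed into $L^\infty$. Hence there are nonnegative $w\in C_c^\infty(\mathbb R^N)$ with $\|w\|_{L^N}+\|\nabla w\|_{L^N}\le1$ and $R:=w(0)$ arbitrarily large. Choose $l\geq1$ such that $w(z)\ge R/2$ for $|z|\le2^{-l}$.

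Consider the finitely many dyadic cubes $Q\subset\mathbb R^N$ of side $2^{-l}$ that meet $\mathcal U+\operatorname{supp}w$, and denote their volume by $|Q|$. Assign to them disjoint vectors $e_Q\in C$ as in (4.1), and put
$$g(\xi):=\sum_Q|Q|^{1/N-1}\Big(\int_Qw(z-\xi)\,dz\Big)e_Q.$$
By Hölder's inequality and (4.1), $\|g(\xi)\|\le2$ and
$$\|g(\xi)-g(\xi')\|\le2\|w(\cdot-\xi)-w(\cdot-\xi')\|_{L^N}\le2\sqrt N\,|\xi-\xi'|.$$
For $\xi\in Q\subseteq\mathcal U$ we have $g(\xi)\ge\frac R2|Q|^{1/N}e_Q$. A majorant of disjoint positive vectors also majorizes their sum. Therefore
$$\mu(g(\mathcal U))\ge\frac R2\Big(\sum_{Q\subseteq\mathcal U}|Q|\Big)^{1/N}=\frac R2.$$
Rescaling gives (6.1). □

When $N=\alpha=p=1$, the index alone does not decide the question.

**Proposition 6.2.** *Let $N=1$ and let $C$ be the usual positive cone.*

(i) *For $Y=\ell^1$, assertion $(*)$ holds whenever $f(\bar x,\cdot)$ is Lipschitz.*

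(ii) *For $Y=L^1(0,1)$, assertion $(*)$ fails for $\mathcal K\equiv C$ and some Lipschitz $f$.*

*Proof.* (i) Let $g=(g_i)_{i\geq1}=f(\bar x,\cdot)$ have Lipschitz constant $\lambda$, and put
$$\omega_i(\delta):=\sup\{|g_i(\xi)-g_i(\xi')|\mid\xi,\xi'\in\mathcal U,\ |\xi-\xi'|\le\delta\}.$$
Then $\omega_i(\delta)\le\min\{\lambda\delta,\operatorname{Var}g_i\}$, where $\operatorname{Var}$ is the total variation on $\mathcal U$. Taking common refinements of partitions gives $\sum_i\operatorname{Var}g_i\le\lambda\operatorname{diam}\mathcal U$. By dominated convergence, $\omega(\delta)=(\omega_i(\delta))_i$ tends to $0$ in $\ell^1$ as $\delta\to0$.

For a finite $\delta$-net $\mathcal U_0$ of $\mathcal U$ we have $g(\mathcal U)+\omega(\delta)\subseteq g(\mathcal U_0)+C$. If $h(x_n)\to0$, Lemma 5.3(i) gives $\limsup_n\psi(x_n)\le\|\omega(\delta)\|$ for every $\delta>0$. Hence $\psi(x_n)\to0$.

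(ii) Identify $Y$ with $L^1(\mathbb R/\mathbb Z)$. Let $\mathcal U=[0,1]$, and let $f(x,\xi)$ be the indicator of the arc $[\xi-r(x),\xi+\frac12+r(x)]$. Then $f$ is Lipschitz, and $h(x)\le2r(x)\to0$ as $x\to\infty$.

Fix $x>0$, $r=r(x)$ and $d\in D(x)$. For each $\xi$ there is a closed arc $J$ of length $\frac12+2r$ with $f(0,\xi)+d\ge\mathbf 1_J$. The arcs $[\xi-r,\xi]$ and $[\xi+\frac12,\xi+\frac12+r]$ are at distance $\frac12-2r$. The complement of $J$ is an open arc of that length, so it cannot meet both.

Thus $d\ge1$ almost everywhere on one of the two arcs, and the integral of $d$ over their union is at least $r$. Integrating over $\xi$ gives $2r\|d\|\ge r$. Hence $\psi(x)\ge1/2$ for all $x>0$. The problem is therefore well-posed at $0$ but not Hausdorff well-posed. □

Example 4.3(i), Theorem 6.1 and Proposition 6.2(ii) give the following.

**Corollary 6.3.** *Let $C$ be the positive cone of $L^p(0,1)$, $1\le p<\infty$, and let $N\ge1$ and $0<\alpha\le1$. Assertion $(*)$ holds for all optimistic counterparts over $(L^p(0,1),C)$ with bounded $\mathcal U\subset\mathbb R^N$ and $\alpha$-Hölder $f(\bar x,\cdot)$ if and only if $N<\alpha p$.*

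## 7. Conclusion

Under (H), the functional of Köbis, Le, Tammer and Yao characterizes well-posedness in every complete metrizable space, once an interior direction is replaced by a cofinal set of directions. In a Banach space it characterizes Hausdorff well-posedness for all optimal images in $\mathcal E_s$ exactly when $s<p(C)$, and the same index governs the loss in growth orders. For Lipschitz uncertain problems at the endpoint $N=p(C)$, we have settled Banach lattices with $N\ge2$ and the spaces $\ell^1$ and $L^1(0,1)$. We do not classify the other cones at that endpoint.
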